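# Planting Attacks on Spectrum Preserving Randomization: How Many Links Do the Eigenvalues Reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ying and Wu proposed to randomize a social network while keeping its spectrum nearly fixed. We ask whether an attacker who plants nodes before the release can read private links from the preserved eigenvalues. Suppose that every adjacency eigenvalue is kept within $\varepsilon\le 1/5$, and let $P$ be any set of sensitive pairs. We prove that the largest number of pairs of $P$ that the attacker can be sure to read is, up to absolute constant factors, the number of edges in the largest subgraph of $P$ with spectral radius at most $1/\varepsilon$. For all pairs among $n$ targets, this is $\Theta(\min\{n^2,n/\varepsilon\})$. The attack plants trees of polynomial size and never has to find them in the released graph. The matching defense withstands any number of planted nodes, but is not computationally efficient. It rests on a bound for eigenvalue fluctuations that does not depend on the size of the graph.

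## 1 Introduction

Removing the names from a social network does not protect its links. Backstrom, Dwork and Kleinberg [2] showed that an attacker can create accounts, connect them to chosen targets, and later recognize this planted subgraph in the published network. Edge randomization is a natural response, since it damages what was planted.

Randomization also damages the features that analysts need. Ying and Wu [15] therefore steer it so that two eigenvalues change little: the largest adjacency eigenvalue $\lambda_1$ and the second smallest Laplacian eigenvalue $\mu_2$. They suggest controlling more eigenvalues as a next step. They argue that unsteered randomization resists planted subgraphs, and leave a formal privacy analysis of the steered methods open.

These two goals interact. The publisher preserves the spectrum of a graph that the attacker has helped to build. If the attacker can make an eigenvalue depend on a private link, the publisher will carry that information through any amount of rewiring. This leads to our question.

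> *If the spectrum is preserved to accuracy $\varepsilon$, which links can be read by planting nodes?*

The answer is governed by the spectral radius of the graph formed by the pairs under attack.

### 1.1 Contribution

Let $F$ be a set of pairs, viewed as a graph. Except in the last item, all adjacency eigenvalues are preserved within $\varepsilon$.

- We give an attack that reads every pair of $F$ whenever $\lambda_1(F)\le 1/(5\varepsilon)$. It plants polynomially many nodes (Result 2).
- We give an inefficient randomization that leaks $O(n/\varepsilon)$ bits about independent links among any $n$ nodes, whatever has been planted (Result 4). The main tool is a fluctuation bound for the eigenvalue counting function (Result 1).
- We show that every readable $F$ has spectral radius $O(1/\varepsilon)$ after 1% of its pairs are deleted. For $\varepsilon\le1/5$, this determines the number of readable pairs in every sensitive set up to absolute constants (Results 5 and 6).
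- If only $\lambda_1$ and $\mu_2$ are preserved and $\varepsilon\le1/80$, the number of readable links in a large enough network is $\Theta(\log(1/\varepsilon))$ (Result 3).

### 1.2 Organization

Section 2 fixes the model and compares it with earlier attacks. Section 3 studies how private links move the spectrum. Section 4 presents the attacks, and Section 5 presents the defense and the matching bounds. Section 6 concludes. The longer proofs are in the Appendix.

## 2 Plantings and Releases

### 2.1 Notation

Graphs are simple and undirected, and need not be connected. The private graph $G$ has node set $V$ and adjacency matrix $A=(a_{ij})$. Adjacency eigenvalues are written $\lambda_1\ge\lambda_2\ge\cdots$. The attacker knows an integer $\Delta\ge\max\{1,\lambda_1(G)\}$, and $\Delta=|V|$ is always valid.

A *pattern* $F$ is a set of pairs of distinct nodes of $V$. Its endpoints are the *targets*, and they form a set $U$. We write $n=|U|$ and $f=|F|$. For a pair $e=ij$, the matrix $E_e$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. We denote the operator norm by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_{\mathrm F}$, and standard deviation by $\operatorname{sd}$. Entropy $H$ and mutual information $I$ are measured in bits. The letters $c$ and $C$ denote positive absolute constants.

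A *planting* consists of finitely many new nodes, together with links that each have at least one new endpoint. It is chosen without seeing the links of $G$. Adding it to $G$ gives a graph $G^+$. An *$\varepsilon$-release* is any graph $\widetilde G$ with as many nodes as $G^+$ such that

$$|\lambda_k(\widetilde G)-\lambda_k(G^+)|\le\varepsilon\quad\text{for all }k. \tag{2.1}$$

The pattern $F$ is *$\varepsilon$-readable* if, for some planting, one decoding rule recovers $(a_{ij})_{ij\in F}$ from every $\varepsilon$-release, for every $G$ on $V$.

We will use the following weights, which are the graph case of the labelings of Lu and Man [10]. On a component of $F$ with spectral radius $r'$ and positive principal eigenvector $v$, put $w_{ij}=v_j/(r'v_i)$. With $r=\lambda_1(F)$,

$$\sum_{j:\,ij\in F}w_{ij}=1,\qquad w_{ij}w_{ji}\ge r^{-2},\qquad r^{-2}\le w_{ij}\le1. \tag{2.2}$$

### 2.2 Spectral vs. Subgraph Attacks

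The planting model comes from [2]. Mauw, Ramírez-Cruz and Trujillo-Rasua [12] made that attack tolerate moderate noise by searching for an approximate copy of the planted subgraph. Both attacks plant far fewer nodes than ours, but both must locate those nodes after the release. Our attacker uses only the sorted list of eigenvalues.

Accuracy thresholds for reconstruction go back to Dinur and Nissim [5]. For graphs, Fan et al. [6] recover private edges from a matrix that spectrally approximates the labeled graph. Such a matrix retains node coordinates, which condition (2.1) does not. Halbeisen and Hungerbühler [8] reconstruct graphs with generic weights from their exact spectrum. On the defensive side, Hawkins et al. [9] release Laplacian eigenvalues with differential privacy. At a fixed privacy level their noise is at least of constant order, whereas we allow arbitrarily small $\varepsilon$. We know of no earlier matching bounds for what a planting can extract from an approximate spectrum.

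## 3 Spectral Analysis of Planted Graphs

### 3.1 One Link vs. One Eigenvalue: An Example

We treat the private graph as a perturbation of the planting. Besides Weyl's inequality, we need one published bound.

**THEOREM 1.** *Quadratic residual bound [11]. Let $M=\begin{pmatrix}M_1&B\\B^T&M_2\end{pmatrix}$ be symmetric, and let the spectra of $M_1$ and $M_2$ be at distance $\eta>0$. Then corresponding ordered eigenvalues of $M$ and $M_1\oplus M_2$ differ by at most $\|B\|^2/\eta$.*

**LEMMA 3.1.** *Let $K$ and $A$ be symmetric with $\|A\|\le\Delta$. Let the columns of $\Phi$ be an orthonormal basis of the $\theta$-eigenspace of $K$, and let all other eigenvalues of $K$ be at distance at least $g\ge4\Delta$ from $\theta$. Then the corresponding eigenvalues of $K+A$ equal $\theta+\lambda_k(\Phi^TA\Phi)$ up to an error $2\Delta^2/g$. All others are at distance at least $g-\Delta$ from $\theta$.*

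PROOF. Split $K+A$ along the eigenspace and its complement. The spectra of the diagonal blocks are at distance at least $g-2\Delta\ge g/2$, so Theorem 1 applies. The last claim is Weyl's inequality. ∎

Attach $q$ new leaves to each of two targets $i$ and $j$. The two stars share the eigenvalue $\sqrt q$, and each unit eigenvector has entry $1/\sqrt2$ at its center. For $q=2500\Delta^4$, Lemma 3.1 gives

$$\left|\lambda_1(G^+)-\sqrt q-\frac{a_{ij}}2\right|\le\frac1{25}.$$

Any release that keeps $\lambda_1$ within $1/5$ therefore discloses $a_{ij}$. The link shows itself by splitting an eigenvalue that its endpoints share.

### 3.2 Theoretical Analysis on Spectral Fluctuation

We next bound how much the spectrum can vary when many links are unknown. In the following statement, $M_0$ stands for the planting together with all links outside $F$.

**RESULT 1.** *Let $M_0$ be a real symmetric matrix of any size, and let $F$ be a pattern on its indices. Let $\xi_e\in\{0,1\}$, $e\in F$, be independent. Let $N(\omega)$ be the number of eigenvalues of $M_0+\sum_e\xi_eE_e$ below $\omega$. If positive numbers $(x_i)_{i\in U}$ satisfy $x_ix_j\ge1$ for all $ij\in F$, then*

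$$\int_{-\infty}^{\infty}\operatorname{sd}N(\omega)\,d\omega\le C\sum_{i\in U}x_i^2. \tag{3.3}$$

*In particular, the integral is at most $Cn$.*

For comparison, Lidskii's inequality bounds the total movement of the eigenvalues by the trace norm of the perturbation. For fair random links among $n$ targets, that norm has order $n^{3/2}$. Our application needs the order $n$ in (3.3). Estimates that are uniform in the deterministic matrix are also known for the density of states under full Gaussian perturbations [1]. Here the noise is discrete and occupies an arbitrary pattern.

The proof is in Appendix A.1. It bounds $\operatorname{sd}N(\omega)$ by a resolvent quantity whose integral can be computed exactly. That computation is a form of spectral averaging [14].

## 4 Spectrum Based Attacks

### 4.1 Algorithm

We give each pair $ij\in F$ its own eigenvalue, shared by a tree rooted at $i$ and a tree rooted at $j$. The squared eigenvector entries at a root sum to one, so each target must divide this mass among its pairs. We divide it according to (2.2).

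The resulting graph is a rooted product [7]. The trees come from the classical construction of a matrix with prescribed spectral data by partial fractions (see [3]).

**ALGORITHM 4.1.** Reading Links through Shared Eigenvalues

Input: a nonempty pattern $F$, with pairs numbered $1,\dots,f$, and the bound $\Delta$.

1. Put $r=\lambda_1(F)$, $\gamma=1/(16f^2)$ and $s=800r(f\Delta^2+f^{5/2})$.
2. Independently for each pair $e$, draw $y_e$ uniformly from $[1+\frac{e-1}{f},\,1+\frac{e-1/2}{f}]$.
3. For each target $i$, form $m_i(y)=\sum_{e=ij\in F}w_{ij}/(y-y_e)$. If a zero of some $m_i$ is within $\gamma$ of any $y_e$, return to Row 2.
4. For each target $i$, let $p_1,p_2,\dots$ be the zeros of $m_i$. Put $c_0=-1/m_i(0)$ and $c_\ell=1/(p_\ell|m_i'(p_\ell)|)$.
5. Attach $\lceil s^2c_0\rceil$ leaves to $i$. For each $\ell\ge1$, also attach $\lceil s^2c_\ell\rceil$ children to $i$, each carrying $\lceil s^2p_\ell\rceil$ leaves.
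6. After the release, for each $e\in F$, find the two eigenvalues within distance 1 of $s\sqrt{y_e}$. Report a link exactly when they differ by more than $1/(2r)$.

**RESULT 2.** *If $\varepsilon\le1/(5\lambda_1(F))$, then Algorithm 4.1 reads all pairs of $F$ correctly from every $\varepsilon$-release, for every $G$ with $\lambda_1(G)\le\Delta$. Each trial of Row 2 is accepted with probability at least $1/2$, and $O(ns^4)$ nodes are planted.*

The proof is in Appendix A.2. Taking $\Delta=|V|$ shows that such an $F$ is $\varepsilon$-readable.

### 4.2 Preserving Only $\lambda_1$ and $\mu_2$

Call $\widetilde G$ a *weak $\varepsilon$-release* if only $\lambda_1$ and $\mu_2$ are required to be within $\varepsilon$ of their values in $G^+$. This is the goal of the algorithms in [15]. Those algorithms have no accuracy guarantee, so part (a) below applies to them on runs that achieve the stated accuracy.

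**RESULT 3.**

*(a) Let $b\ge1$ be an integer and $\varepsilon\le16^{-b}/5$. By planting $16^{2b+3}\Delta^4$ nodes, an attacker can read the links between one chosen node and $b$ other chosen nodes from any weak $\varepsilon$-release. Only $\lambda_1$ is used.*

*(b) Let $\varepsilon\le1/2$. If some planting allows $F$ to be read from every weak $\varepsilon$-release, for every $G$, then $f\le C\log(1/\varepsilon)$.*

The proof is in Appendix A.3.

## 5 Privacy Analysis of Spectrum Preserving Randomization

### 5.1 Resilience to Planting Attacks

The following randomization does not need to know which nodes were planted or which pairs are sensitive.

**ALGORITHM 5.1.** Resampling within a Spectral Cell

Input: the graph $G^+$ and the accuracy $\varepsilon>0$.

1. Draw $\sigma$ uniformly from $[0,\varepsilon)$.
2. Compute the vector $Y=(\lfloor(\lambda_k(G^+)-\sigma)/\varepsilon\rfloor)_k$.
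3. Release a uniformly random graph on the same nodes that has the same vector $Y$.

The output is always an $\varepsilon$-release. Row 3 can be carried out by enumeration, and we claim no efficient implementation.

**RESULT 4.** *Fix any planting and all links outside $F$. Let the link indicators $\xi=(a_{ij})_{ij\in F}$ be independent. For all positive $(x_i)_{i\in U}$ with $x_ix_j\ge1$ on $F$, the output of Algorithm 5.1 satisfies*

$$I(\xi;\widetilde G)\le\frac{C_0}{\varepsilon}\sum_{i\in U}x_i^2, \tag{5.4}$$

*where $C_0$ is an absolute constant. In particular, $I(\xi;\widetilde G)\le C_0n/\varepsilon$.*

PROOF. We first show that $H(N)\le C\operatorname{sd}N$ for every integer random variable $N$. Let $k$ be an integer nearest to $\mathbb EN$, and put $\pi_j=\Pr(N=k+j)$. Since $|N-\mathbb EN|\ge|k-\mathbb EN|$ always holds, we have $\sum_jj^2\pi_j\le2\operatorname{Var}N$. Using $p\log(1/p)\le C\sqrt p$ and Cauchy–Schwarz,

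$$\sum_{j\ne0}\pi_j\log\frac1{\pi_j}\le C\Big(\sum_{j}j^2\pi_j\Big)^{1/2}\Big(\sum_{j\ne0}j^{-2}\Big)^{1/2}\le C\operatorname{sd}N.$$

The term $j=0$ is at most $C(1-\pi_0)\le C\sqrt{1-\pi_0}\le C\operatorname{sd}N$.

Now let $N(\omega)$ count the eigenvalues of $G^+$ below $\omega$. The release depends on $\xi$ only through $(\sigma,Y)$, and $\sigma$ is independent of $\xi$. Given $\sigma$, the counts $N(\sigma+j\varepsilon)$, $j\in\mathbb Z$, determine $Y$. Hence

$$I(\xi;\widetilde G)\le H(Y\mid\sigma)\le\frac1\varepsilon\int_0^\varepsilon\sum_jH(N(\omega+j\varepsilon))\,d\omega=\frac1\varepsilon\int_{-\infty}^\infty H(N(\omega))\,d\omega .$$

Result 1 completes the proof. ∎

As an example, let all links among $n$ targets be independent with prior probability $1/2$. Independence gives $\sum_eI(\xi_e;\widetilde G)\le I(\xi;\widetilde G)$. By Pinsker's inequality and Cauchy–Schwarz, the attacker's posterior beliefs satisfy

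$$\binom n2^{-1}\sum_{i<j}\mathbb E\left|\Pr(a_{ij}=1\mid\widetilde G)-\frac12\right|\le\frac{C}{\sqrt{\varepsilon n}}.$$

Thus a typical belief barely moves when $\varepsilon n$ is large, while Result 2 exposes every link when $\varepsilon n\le1/5$.

The publisher may also require in Row 3 the same degrees and the same value of $\lfloor\mu_2/\varepsilon\rfloor$. Only the $n$ target degrees depend on $\xi$, and $\mu_2$ ranges over an interval of length at most $n$. So this adds at most $n\log_2n+\log_2(2+n/\varepsilon)$ to (5.4), and the transition stays at $\varepsilon$ of order $1/n$.

### 5.2 Privacy vs. $\varepsilon$

We can now prove a converse to Result 2.

**RESULT 5.** *Let $F$ be $\varepsilon$-readable and $0<\delta\le1/2$. One can delete at most $\delta f$ pairs from $F$ so that the remaining pattern has spectral radius at most $(4C_0/\varepsilon)\ln(2/\delta)$. If $F$ is regular, then $\lambda_1(F)\le2C_0/\varepsilon$ with no deletion.*

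PROOF. For a nonnegative vector $x$, let $F_x=\{ij\in F:x_ix_j\ge1\}$. Let the links of $G$ be a uniformly random subset of $F_x$, and use the planting that reads $F$. The output of Algorithm 5.1 determines this subset, so Result 4 gives

$$|F_x|\le(C_0/\varepsilon)\|x\|^2. \tag{5.5}$$

Taking all $x_i=1$ proves the regular case.

In general, put $L=(2C_0/\varepsilon)\ln(2/\delta)$. Maximize $\sum_ez_e$ over $z\in[0,1]^F$ subject to $\sum_ez_eE_e\preceq LI$. This program is strictly feasible, so by semidefinite duality its value is

$$\inf_{W\succeq0}\Big[L\operatorname{tr}W+\sum_{ij\in F}\max\{0,1-2W_{ij}\}\Big]. \tag{5.6}$$

Fix $W$ and put $x_i=\sqrt{W_{ii}}$. Then $W_{ij}\le x_ix_j$, so each term of the sum is at least $1-\min\{1,2x_ix_j\}$. Applying (5.5) to $x\sqrt{2/\tau}$ gives

$$\sum_{ij\in F}\min\{1,2x_ix_j\}=\int_0^1|\{ij\in F:2x_ix_j\ge\tau\}|\,d\tau\le\frac{\delta f}2+\int_{\delta/2}^1\frac{2C_0\|x\|^2}{\varepsilon\tau}\,d\tau=\frac{\delta f}2+L\operatorname{tr}W.$$

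Hence (5.6) is at least $(1-\delta/2)f$. An optimal $z$ therefore has at most $\delta f$ coordinates below $1/2$. Delete those pairs. The adjacency matrix of the rest is entrywise at most $2\sum_ez_eE_e$, so its spectral radius is at most $2L$. ∎

For a set $P$ of sensitive pairs, define

$$\operatorname{ex}(P,L)=\max\{|F|:F\subseteq P,\ \lambda_1(F)\le L\}.$$

**LEMMA 5.1.** *For $h,L\ge1$, we have $\operatorname{ex}(P,hL)\le(2h^2+1)^2\operatorname{ex}(P,L)$.*

PROOF. Take $F\subseteq P$ with $\lambda_1(F)\le hL$ and the weights (2.2). Put $w'_{ij}=\min\{1,h^2w_{ij}\}$. Every $w'_{ij}$ is at least $L^{-2}$. Whether or not one of the two factors is capped at 1, it follows that $w'_{ij}w'_{ji}\ge L^{-2}$.

The new weights at a target sum to at most $h^2$. Start with its pairs as singleton groups, and repeatedly merge two groups of weight at most $1/2$. This ends with at most $2h^2+1$ groups, each of weight at most 1. Choose one group uniformly and independently at every target, and keep the pairs chosen at both ends. Some outcome $F'$ keeps at least $|F|/(2h^2+1)^2$ pairs. For every vector $v$,

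$$2\sum_{ij\in F'}v_iv_j\le L\sum_{ij\in F'}(w'_{ij}v_i^2+w'_{ji}v_j^2)\le L\|v\|^2 .$$

Thus $\lambda_1(F')\le L$. ∎

**RESULT 6.** *For every set $P$ of pairs and every $0<\varepsilon\le1/5$,*

$$c\cdot\operatorname{ex}(P,1/\varepsilon)\ \le\ \max\{|F|:F\subseteq P\text{ is }\varepsilon\text{-readable}\}\ \le\ C\cdot\operatorname{ex}(P,1/\varepsilon).$$

*If $P$ consists of all pairs among $n\ge2$ nodes, the maximum is $\Theta(\min\{n^2,n/\varepsilon\})$.*

PROOF. By Result 2, the maximum is at least $\operatorname{ex}(P,1/(5\varepsilon))$. By Result 5 with $\delta=1/2$, it is at most $2\operatorname{ex}(P,C/\varepsilon)$. Lemma 5.1 compares both quantities with $\operatorname{ex}(P,1/\varepsilon)$.

For the last claim, the average degree of a graph is at most its spectral radius, which gives the upper bound. Disjoint cliques on $\min\{n,\lfloor1/\varepsilon\rfloor+1\}$ nodes give the lower bound. ∎

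## 6 Conclusion and Future Work

We have determined, up to absolute constants, how many links a planting attack can be sure to read when the adjacency spectrum is preserved within $\varepsilon\le1/5$. Preserving more eigenvalues has a large cost in this model. Two eigenvalues expose $O(\log(1/\varepsilon))$ links in total, while the whole spectrum can expose order $1/\varepsilon$ links at every node of a large network.

Several questions remain. Our plantings are large and would be easy to notice, and we do not know how small they can be made. We also lack an efficient substitute for Algorithm 5.1, and an analogue of Result 1 for the full Laplacian spectrum. Finally, consider reading *every* pair of an irregular pattern. Result 2, together with Result 5 for $\delta=1/(2f)$, places the critical accuracy between $1/(5\lambda_1(F))$ and $C\ln(4f)/\lambda_1(F)$. We have not decided whether this logarithm is needed.

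## A Proofs of the Results

### A.1 Fluctuation of the Counting Function

Write $\iota=\sqrt{-1}$, and let $\nu(Z)$ be the number of negative eigenvalues of $Z$.

**LEMMA A.1.** *Let $Z=B+\sum_{e\in F}\xi_e\alpha_eE_e$, where $B$ is a fixed real symmetric $n\times n$ matrix, the $\alpha_e$ are fixed with $|\alpha_e|\le1$, and the $\xi_e\in\{0,1\}$ are independent. Put $\rho=\operatorname{tr}(Z^2+100I)^{-1}$. Then $\operatorname{sd}\nu(Z)\le C\,\mathbb E\rho$.*

PROOF. For a function $\phi$ of $\xi$, let $\partial_e\phi$ be its change when $\xi_e$ is flipped. The Efron–Stein inequality [4] implies

$$\operatorname{Var}\phi\le\tfrac12\,\mathbb E\sum_e(\partial_e\phi)^2. \tag{A.7}$$

Let $z_k$ be the eigenvalues of $Z$, and let $R=(Z-\zeta I)^{-1}$. Flipping $e=ij$ adds $tE_e$ to $Z$ with $|t|\le1$. This multiplies $\det(Z-\zeta I)$ by

$$D(\zeta)=(1+tR_{ij})^2-t^2R_{ii}R_{jj}.$$

We use $\zeta=\iota a$ with $a\in\{10,20\}$. At these points $\|R\|\le1/10$, so $|D-1|\le0.22$. Also $\|R\|_{\mathrm F}^2\le\rho$.

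*Step 1: the second moment of $\rho$.* Take $\zeta=10\iota$, so that $\rho=\frac1{10}\operatorname{Im}\operatorname{tr}R$. Since $\operatorname{tr}R=-\frac{d}{d\zeta}\log\det(Z-\zeta I)$ and $dR/d\zeta=R^2$,

$$|\partial_e\operatorname{tr}R|=|D'/D|\le3|(R^2)_{ij}|+2|(R^2)_{ii}||R_{jj}|+2|R_{ii}||(R^2)_{jj}|.$$

The quantity $\|R^2\|_{\mathrm F}^2=\sum_k(z_k^2+100)^{-2}$ is at most $\rho^2$, and also at most $\rho/100$. Squaring and summing over the pairs gives

$$\sum_e|\partial_e\operatorname{tr}R|^2\le\tfrac{27}2\|R^2\|_{\mathrm F}^2+12\|R^2\|_{\mathrm F}^2\,\rho\le14\rho^2 .$$

So $\sum_e(\partial_e\rho)^2\le\rho^2$. By (A.7), $\operatorname{Var}\rho\le\frac12\mathbb E\rho^2$, that is,

$$\mathbb E\rho^2\le2(\mathbb E\rho)^2. \tag{A.8}$$

*Step 2: smooth counts.* Let $S_a=\sum_k\arctan(z_k/a)$. We have $\arg(z_k-\iota a)=\arctan(z_k/a)-\pi/2$, and hence $\partial_eS_a=\operatorname{Im}\log D(\iota a)$. The principal branch is the correct one, because $|D-1|\le0.22$ for all intermediate values of $t$. Expanding the logarithm,

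$$|\partial_eS_a|\le2|\operatorname{Im}R_{ij}|+C\big(|R_{ij}|^2+|R_{ii}||R_{jj}|\big).$$

Here $\operatorname{Im}R=a(Z^2+a^2I)^{-1}$, so $\|\operatorname{Im}R\|_{\mathrm F}^2\le a^2\rho^2$. Both $\sum_{i,j}|R_{ij}|^4$ and $\sum_{i,j}|R_{ii}|^2|R_{jj}|^2$ are at most $\rho^2$. By (A.7),

$$\operatorname{Var}S_a\le C\,\mathbb E\rho^2. \tag{A.9}$$

*Step 3: the exact count.* Put $\psi(z)=2\arctan(z/10)-\arctan(z/20)$. The terms of order $1/z$ cancel at infinity, so $\psi(z)=\pm\pi/2+O(|z|^{-3})$ as $z\to\pm\infty$. Thus, for all real $z$,

$$\left|\mathbf 1_{z<0}-\frac12+\frac{\psi(z)}\pi\right|\le\frac C{z^2+100}.$$

Summing over the eigenvalues gives $|\nu(Z)-n/2+(2S_{10}-S_{20})/\pi|\le C\rho$. With (A.9), this yields $\operatorname{sd}\nu(Z)\le C(\mathbb E\rho^2)^{1/2}$. Now apply (A.8). ∎

PROOF OF RESULT 1. Let $M=M_0+\sum_e\xi_eE_e$. Let $T$ be the set of indices outside $U$, and let $X=\operatorname{diag}(x_i)_{i\in U}$. Only the block $M_{UU}$ is random. For real $\omega$ outside the spectrum of $M_{TT}$, put

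$$Z(\omega)=X^{-1}\big[M_{UU}-\omega I-M_{UT}(M_{TT}-\omega I)^{-1}M_{TU}\big]X^{-1}.$$

Inertia is additive under Schur complements and invariant under congruence [13]. Therefore

$$N(\omega)=\nu(M_{TT}-\omega I)+\nu(Z(\omega)).$$

The first term is deterministic. The matrix $Z(\omega)$ has the form required in Lemma A.1, with $\alpha_{ij}=1/(x_ix_j)\le1$. So $\operatorname{sd}N(\omega)\le C\,\mathbb E\rho(\omega)$, where $\rho(\omega)=\operatorname{tr}(Z(\omega)^2+100I)^{-1}$. It remains to show that, for each fixed $\xi$,

$$\int_{-\infty}^\infty\rho(\omega)\,d\omega=\frac\pi{10}\sum_{i\in U}x_i^2. \tag{A.10}$$

Let $J$ be $X^2$ padded with zeros on $T$. Consider the rational function

$$\chi(\zeta)=\operatorname{tr}\big[J(M-10\iota J-\zeta I)^{-1}\big].$$

It has no pole with $\operatorname{Im}\zeta>0$, since there the matrix being inverted has negative definite imaginary part. For real $\omega$ outside the spectrum of $M_{TT}$, block inversion gives $\chi(\omega)=\operatorname{tr}(Z(\omega)-10\iota I)^{-1}$. Hence $\operatorname{Im}\chi(\omega)=10\rho(\omega)$ and $|\chi(\omega)|\le n/10$. The latter bound excludes real poles.

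At infinity, $\chi(\zeta)=-\operatorname{tr}J/\zeta+O(|\zeta|^{-2})$. Integrating around a large upper half-disc gives $\int\operatorname{Im}\chi(\omega)\,d\omega=\pi\operatorname{tr}J$, which is (A.10). ∎

### A.2 Correctness of Algorithm 4.1

PROOF OF RESULT 2.

*Separation.* The $y_e$ lie in $[1,2]$ and are at least $1/(2f)$ apart. If target $i$ lies in $d$ pairs, then $m_i$ has $d-1$ simple zeros, one between each two consecutive poles.

Let $p$ be such a zero, and let $y_e$, with $e=ij$, be the nearest pole of $m_i$. Every other pole is at distance at least $1/(4f)$ from $p$. So $m_i(p)=0$ implies $w_{ij}/|p-y_e|\le4f$. Since $w_{ij}\ge r^{-2}\ge1/(2f)$, we get $|p-y_e|\ge1/(8f^2)>\gamma$.

The $y_e$ with $i\notin e$ are independent of $p$, and have density $2f$ on disjoint intervals. The probability that one of them is within $\gamma$ of $p$ is at most $4f\gamma$. There are fewer than $2f$ zeros in all, so a trial is rejected with probability at most $8f^2\gamma=1/2$.

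*Ideal trees.* Fix an accepted trial and a target $i$. Then

$$\frac1{m_i(y)}=y-c_0-\sum_{\ell=1}^{d-1}\frac{c_\ell\,y}{y-p_\ell}. \tag{A.11}$$

Indeed, the two sides have the same poles and residues, their difference is bounded at infinity, and they agree at $y=0$. Comparing constant terms at infinity gives $\sum_{\ell\ge0}c_\ell=\sum_{e=ij}w_{ij}y_e\le2$. Thus each planted tree has $O(s^4)$ nodes. Moreover $c_0\ge1$, and $|m_i'(p_\ell)|\le\gamma^{-2}$ gives $c_\ell\ge\gamma^2/2$.

Let $Q_i$ be the adjacency matrix of the following weighted tree on $2d$ nodes. Its root $i$ has a pendant edge of weight $\sqrt{c_0}$. For each $\ell\ge1$, it also has a pendant path with successive weights $\sqrt{c_\ell}$ and $\sqrt{p_\ell}$. Eliminating the other nodes and using (A.11),

$$[(zI-Q_i)^{-1}]_{ii}=\Big(z-\frac{c_0}z-\sum_{\ell\ge1}\frac{c_\ell z}{z^2-p_\ell}\Big)^{-1}=z\,m_i(z^2)=\sum_{e=ij}\frac{w_{ij}}2\Big(\frac1{z-\sqrt{y_e}}+\frac1{z+\sqrt{y_e}}\Big).$$

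So the $2d$ eigenvalues of $Q_i$ are the numbers $\pm\sqrt{y_e}$ with $i\in e$. For $e=ij$, the unit eigenvector for $\sqrt{y_e}$ has root entry $\sqrt{w_{ij}/2}$.

*Splitting.* Let $K$ be the direct sum of the matrices $sQ_i$, with zero rows for the nodes of $V\setminus U$. Pad $A$ with zeros to the same size. For $e=ij$, the eigenvalue $\theta_e=s\sqrt{y_e}$ of $K$ has multiplicity two. Its distance from all other eigenvalues is at least $g=s/(6f)\ge100\Delta^2$.

Within $V$, its two eigenvectors are supported on $i$ and on $j$ respectively. By Lemma 3.1, $K+A$ has two eigenvalues within $12f\Delta^2/s$ of

$$\theta_e\pm\tfrac12a_{ij}\sqrt{w_{ij}w_{ji}}. \tag{A.12}$$

All its other eigenvalues are at distance at least $g-\Delta$ from $\theta_e$.

*Actual trees.* Partition the nodes of $G^+$ into classes. Each node of $V$ is its own class. In each planted tree, the leaves at the root form one class. For each $\ell\ge1$, the children of type $\ell$ form one class and their leaves form another.

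The vectors that are constant on classes form an invariant subspace. In the basis of normalized class indicators, the adjacency matrix acts on it as $\widehat K+A$. Here $\widehat K$ is obtained from $K$ by replacing each edge weight $s\sqrt u$ by $\sqrt{\lceil s^2u\rceil}$. Since $u\ge\gamma^2/2$, each weight changes by at most $1/(s\gamma)$. Each ideal tree is the union of a star with $d\le f$ edges and a matching, so

$$\|\widehat K-K\|\le\frac{\sqrt f+1}{s\gamma}\le\frac{32f^{5/2}}s.$$

Therefore $G^+$ has two eigenvalues that differ from (A.12) by at most

$$\frac{12f\Delta^2+32f^{5/2}}s\le\frac1{25r}.$$

Vectors in the orthogonal complement vanish on $V$ and sum to zero on each class. The adjacency matrix acts on them as it does in $G^+-V$, which is a union of stars and isolated nodes. They contribute only the eigenvalues $0$ and $\pm\sqrt{\lceil s^2p_\ell\rceil}$. By Row 3, these are at distance at least $s\gamma/3-1>2$ from every $\theta_e$.

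*Decoding.* Since $\frac12+\frac1{25}+\frac15<1$, an $\varepsilon$-release has exactly two eigenvalues within distance 1 of $\theta_e$. Each differs from (A.12) by at most $\frac1{25r}+\frac1{5r}=\frac{0.24}r$. If $a_{ij}=0$, their difference is at most $0.48/r$. If $a_{ij}=1$, it is at least $0.52/r$ by (2.2). Row 6 is therefore correct. ∎

### A.3 Reading Links from $\lambda_1$

PROOF OF RESULT 3. (a) Call the chosen nodes $0,1,\dots,b$. Put $q=16^{2b+3}\Delta^4$ and $\delta_j=4^{-b-j}$. Plant $q$ nodes and join them all to node $0$. Join each node $j\ge1$ to $\delta_jq$ of them, using disjoint sets.

Let $K$ be the adjacency matrix of the planted links. Its nonzero eigenvalues are $\pm\sqrt{q\lambda_k(\Gamma)}$, where

$$\Gamma=\begin{pmatrix}1&\delta^T\\\delta&\operatorname{diag}(\delta)\end{pmatrix}.$$

Put $\kappa=\lambda_1(\Gamma)\ge1$. Interlacing gives $\lambda_2(\Gamma)\le1/16$, so the top eigenvalue of $K$ is separated from the rest by at least $3\sqrt q/4$. The principal eigenvector of $\Gamma$ is $(1,u)$, where $u_j=\delta_j/(\kappa-\delta_j)$ and $\kappa=1+\sum_j\delta_ju_j$. It follows that

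$$\sum_ju_j\le\tfrac{16}{45}4^{-b},\qquad\kappa\le1+\tfrac1{180},\qquad u_b\ge0.99\cdot16^{-b},\qquad u_{j+1}\le u_j/4 .$$

The principal unit eigenvector of $K$, restricted to the chosen nodes, is $(1,u)/\sqrt{2(1+\|u\|^2)}$. It vanishes on the rest of $V$. By Lemma 3.1, $\lambda_1(G^+)$ is within $16^{-b}/24$ of

$$\sqrt{q\kappa}+\frac{\sum_ja_{0j}u_j+\sum_{1\le j<k}a_{jk}u_ju_k}{1+\|u\|^2}.$$

Consider two graphs with different vectors $(a_{0j})_j$. Their first sums differ by at least $\frac23u_b\ge0.66\cdot16^{-b}$. The second sum always lies in $[0,\,0.07\cdot16^{-b}]$, and the denominator is at most $1.01$. So the two values of $\lambda_1(G^+)$ differ by at least

$$\Big(\frac{0.59}{1.01}-\frac1{12}\Big)16^{-b}>2\varepsilon .$$

No weak $\varepsilon$-release is consistent with both.

(b) Consider the $2^f$ graphs $G$ whose links form a subset of $F$. Adding one link cannot decrease $\lambda_1$ or $\mu_2$, and raises each by at most 2. So both $\lambda_1(G^+)$ and $\mu_2(G^+)$ range over intervals of length at most $2f$.

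If two of these graphs gave the same pair $(\lfloor\lambda_1/\varepsilon\rfloor,\lfloor\mu_2/\varepsilon\rfloor)$, the augmented graph of either would be a weak $\varepsilon$-release for both. Hence $2^f\le(2+2f/\varepsilon)^2$, which gives $f\le C\log(1/\varepsilon)$. ∎
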